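# Sharp convergence rates for learning firmly nonexpansive operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firmly nonexpansive operator can be learned by minimizing an empirical risk over the nonexpansive operators of a Hilbert space. Bredies, Chirinos-Rodríguez and Naldi proved that this problem Γ-converges to the expected risk minimization problem, without a rate. We determine how fast the convergence is. Under the same second moment assumption, we prove a dimension-free oracle inequality. For every input law on an infinite-dimensional space and every sample size, we compute exactly the largest expected gap between the two minimal values under centered noise. For a class of input laws in finite and infinite dimension, we show that the worst-case excess risk of the minimizers has the order of the nearest neighbor distance. For Gaussian inputs with covariance eigenvalues $j^{-\alpha}$ this order is $(\log n)^{-(\alpha-1)/2}$. For a fixed linear model with these inputs, the excess risk of every minimizer is asymptotic to an explicit multiple of $(\log n)^{-(\alpha^2-1)/(2\alpha)}$.

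**Key words.** Firmly nonexpansive operators, empirical risk minimization, Lipschitz operators, graph Laplacians, Gaussian measures.

**AMS subject classifications.** 47H09, 62G08, 62G20, 65J20.

## 1. Introduction

Many algorithms for inverse problems alternate between a data-fidelity step and the proximal map of a regularizer. Plug-and-Play methods [18] put a denoiser in the place of this map. A firmly nonexpansive denoiser is the resolvent of a maximal monotone operator, so the convergence theory of splitting algorithms still applies to it [2, 15]. The firmly nonexpansive operators on a Hilbert space $\mathcal X$ are the maps $\frac12(\mathrm{Id}+N)$ with $N$ in the set $\mathcal N$ of nonexpansive operators. Learning them from examples therefore leads to the expected and empirical risks
$$
F(N)=\mathbb E\|N(X)-Y\|^2,\qquad F_n(N)=\frac1n\sum_{i=1}^n\|N(X_i)-Y_i\|^2,\qquad N\in\mathcal N .
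$$

Bredies, Chirinos-Rodríguez and Naldi [4, Theorem 3.6 and Corollary 3.8] showed that $F_n$ almost surely Γ-converges to $F$ whenever $(X,Y)$ has finite second moments. Hence the minimal values converge, and minimizers converge in the weak$^*$ sense along subsequences. No rate is stated. Their proof goes through the Wasserstein distance between the joint law of $(X,Y)$ and its empirical version, which depends on the dimension of the labels as well as that of the inputs.

Rates for this estimator are known in more restrictive settings. Generalization bounds were obtained in [6] for scalar labels on doubling spaces, and in [20] for maps between Euclidean spaces, where they depend on both dimensions. Least squares can be suboptimal on large classes [3], and general lower bounds for bounded convex classes are given in [10]. The closest results to ours are those of Wang [19], which build on the sup-norm analysis of Peng [14]. They concern scalar Lipschitz regression on $[0,1]^d$ with Gaussian noise and an input density bounded above and below. There the worst-case risk of least squares has order $n^{-2/3}$, $\sqrt{\log n/n}$ and $n^{-1/d}$ for $d=1$, $d=2$ and $d\ge3$. The order of the risk at a linear function is also found in [19].

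In infinite dimension, recent work concerns the minimax risk. For bounded Lipschitz operators and known Gaussian inputs with eigenvalues $j^{-\alpha}$, Liu [12] closed a gap left in [1] and found the squared minimax error $(\log n)^{-\alpha}$. This does not tell how the minimizers of $F_n$ behave. To our knowledge, no sharp rate for them was known for any infinite-dimensional input law.

### Contributions

Two quantities govern our results. The first is the root mean square distance $h_n$ from a new input to the sample. The second is
$$
\Delta_n(\rho,\sigma)=\frac1n\,\mathbb E\inf_{c\ge0}\Big\{\sigma^2\operatorname{tr}(\mathrm{Id}+L_c)^{-1}+\sum_{i<j}c_{ij}\|X_i-X_j\|^2\Big\},\tag{1.1}
$$
where $\rho$ is the law of $X$, $\sigma$ is a noise level, and $L_c$ is the graph Laplacian with weights $c_{ij}$.

- Theorem 3.1 bounds the excess risk of all approximate minimizers in terms of $\Delta_n+h_{\lceil n/2\rceil}^2$. The constant is universal and the assumptions are those of [4]. The inputs may be unbounded, the labels heavy-tailed and the model misspecified.
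- Theorem 3.3 shows that, if $\dim\mathcal X=\infty$, the largest value of $\mathbb E[\min F-\min F_n]$ under centered noise of level $\sigma$ *equals* $\Delta_n(\rho,\sigma)$, for every $\rho$ and every $n$.
- Theorem 3.6 shows that the worst-case excess risk has order $h_n$, whichever minimizer is selected. It needs two conditions on $\rho$. They hold for all compactly supported densities on $\mathbb R^d$, $d\ge3$, and for the Gaussian laws above.
- For these Gaussian laws, Theorem 4.3 gives the exact asymptotics of $\Delta_n$ and the worst-case excess risk $(\log n)^{-(\alpha-1)/2}$. Theorem 4.4 gives the exact asymptotics of the excess risk for a fixed linear model. Its order, $(\log n)^{-(\alpha^2-1)/(2\alpha)}$, is still slower than the minimax rate of [12].

## 2. Preliminaries

### 2.1. Notation and definitions

Let $\mathcal X\ne\{0\}$ be a real separable Hilbert space. If $T=\frac12(\mathrm{Id}+N)$ and $Y=2Z-X$, then $\mathbb E\|T(X)-Z\|^2=F(N)/4$. Thus every result below applies to firmly nonexpansive operators.

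The pairs $(X,Y),(X_1,Y_1),\dots$ are independent with common law $\mu$, and we always assume
$$
\mathbb E\big(\|X\|^2+\|Y\|^2\big)<\infty.\tag{A1}
$$
We write $\rho$ for the law of $X$, $\rho_n$ for the empirical measure of $\mathbf X=(X_1,\dots,X_n)$, and $\|\cdot\|_\rho$, $\|\cdot\|_n$ for the corresponding $L^2$ norms. The symbols $\varepsilon,\varepsilon_1,\dots$ denote independent uniform signs, independent of the inputs. Balls $B(x,r)$ are closed.

Both risks attain their minimum on $\mathcal N$ [4]. Fix a minimizer $N^*$ of $F$, and put $\xi=Y-N^*(X)$, $\xi_i=Y_i-N^*(X_i)$ and $\varsigma^2(X)=\mathbb E[\|\xi\|^2\mid X]$. Since $\mathcal N$ is convex, every $N\in\mathcal N$ satisfies
$$
\mathbb E\langle\xi,N(X)-N^*(X)\rangle\le0,\qquad\text{hence}\qquad\|N-N^*\|_\rho^2\le F(N)-\min F.\tag{2.1}
$$
The same holds for $F_n$, its minimizers and $\|\cdot\|_n$.

With $S_n=\{X_1,\dots,X_n\}$, define
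$$
h_n^2=\mathbb E\operatorname{dist}(X,S_n)^2,\qquad q_k(\rho)^2=\inf_{S\subset\mathcal X,\ 1\le|S|\le k}\mathbb E\operatorname{dist}(X,S)^2 .
$$
Clearly $q_k\le h_k$. By separability and dominated convergence, $h_n$ decreases to $0$.

A family of uniformly Lipschitz maps between separable spaces has a countable subfamily that is sequentially dense for pointwise convergence. The suprema over such families that we consider can be restricted to this subfamily, by dominated convergence, and are therefore measurable.

### 2.2. A dual characterization

Let $\mathcal Y$ be a real Hilbert space and $x\in\mathcal X^n$. Call $y\in\mathcal Y^n$ *admissible* if $\|y_i-y_j\|\le\|x_i-x_j\|$ for all $i,j$. By Kirszbraun's theorem [9], these are exactly the values at $x$ of the $1$-Lipschitz maps $\mathcal X\to\mathcal Y$. For $z\in\mathcal Y^n$ put
$$
\Psi(x,z)=\frac1n\max\big\{2\langle z,y\rangle-\|y\|^2:\ y\text{ admissible}\big\}\ \ge0 .
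$$
With random signs in $z$, this is an offset Rademacher complexity in the sense of [11]. Replacing $y$ by $y/t$ shows that $\Psi(x,tz)\le t^2\Psi(x,z)$ for $t\ge1$.

For symmetric weights $c_{ij}\ge0$, let $L_c$ be the symmetric matrix with $\langle y,L_cy\rangle=\sum_{i<j}c_{ij}\|y_i-y_j\|^2$. Put $R_c=(\mathrm{Id}+L_c)^{-1}$ and $\ell_x(c)=\sum_{i<j}c_{ij}\|x_i-x_j\|^2$. These Laplacian systems also appear in the algorithm of [20].

**Lemma 2.1.** *We have $n\Psi(x,z)=\inf_{c\ge0}\{\langle z,R_cz\rangle+\ell_x(c)\}$.*

*Proof.* Consider the Lagrangian $2\langle z,y\rangle-\langle y,(\mathrm{Id}+L_c)y\rangle+\ell_x(c)$. It is concave and weakly upper semicontinuous in $y$, and affine in $c$. Its infimum over $c$ is $2\langle z,y\rangle-\|y\|^2$ if $y$ is admissible, and $-\infty$ otherwise. Its maximum over $y$ is attained at $R_cz$ and equals $\langle z,R_cz\rangle+\ell_x(c)$. Both $R_cz$ and the projection of $z$ onto the admissible set lie in the weakly compact ball $\{\|y\|\le\|z\|\}$. Sion's minimax theorem [16] on this ball gives the claim. ∎

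Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. Taking $z_i=\sigma e_i$, we obtain
$$
\delta_\sigma(x):=\frac1n\inf_{c\ge0}\big\{\sigma^2\operatorname{tr}R_c+\ell_x(c)\big\}=\frac1n\max_y\big\{2\sigma\operatorname{tr}y-\|y\|_{\mathrm F}^2\big\},\tag{2.2}
$$
where $y$ ranges over the $n\times n$ matrices with admissible rows. By definition, $\Delta_n(\rho,\sigma)=\mathbb E\,\delta_\sigma(\mathbf X)$. The first problem in (2.2) is a relative of the minimization of effective resistance in [5].

For each $c$, Lemma 2.1 bounds $\mathbb E[n\Psi(\mathbf X,(\varepsilon_i\xi_i))\mid\mathbf X]$ by $\sum_i(R_c)_{ii}\,\varsigma^2(X_i)+\ell_{\mathbf X}(c)$, where the signs are independent of the data. Since $0\le(R_c)_{ii}\le1$,
$$
\mathbb E\,\Psi(\mathbf X,(\varepsilon_i\xi_i))\le\Delta_n(\rho,\sigma)+\mathbb E(\varsigma^2(X)-\sigma^2)_+\qquad\text{for all }\sigma\ge0.\tag{2.3}
$$
This holds for any independent and identically distributed square integrable pairs $(X_i,\xi_i)$.

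### 2.3. Properties of $\Delta_n$

The second expression in (2.2) gives explicit estimates.

**Proposition 2.2.** *For all $n,k\ge1$,*
$$
\frac{\sigma}{\sqrt2}\,\mathbb E\min\{\sigma,\operatorname{dist}(X,S_n)\}\le\Delta_n(\rho,\sigma)\le\frac{\sigma^2k}{n}+2\sigma\sum_{j\ge0:\ 2^jk<n}\Big(\frac{2^jk}{n}\Big)^{1/2}q_{2^jk}(\rho).
$$
*In particular, $\Delta_n(\rho,\sigma)\le\sigma^2k/n+7\sigma h_k$, and $\Delta_n(\rho,\sigma)\to0$.*

*Proof.* Let $r_i=\min_{j\ne i}\|X_i-X_j\|$ and $b_i=\min\{\sigma,r_i/\sqrt2\}$. The rows $y_i=b_ie_i$ are admissible, and $2\sigma b_i-b_i^2\ge\sigma b_i$. This proves the lower bound.

Now let $y$ be admissible, with singular values $s_1\ge\dots\ge s_n$. The objective in (2.2) is at most $\sum_l(2\sigma s_l-s_l^2)$, and the first $k$ terms contribute at most $\sigma^2k$. Write $y_i=M(X_i)$ with $M$ a $1$-Lipschitz map. If $|S|\le m$, replacing each $X_i$ by a nearest point of $S$ gives a matrix of rank at most $m$. The Eckart–Young theorem yields
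$$
\sum_{m<l\le2m}s_l\le\sqrt m\Big(\sum_{l>m}s_l^2\Big)^{1/2}\le\sqrt m\Big(\sum_i\operatorname{dist}(X_i,S)^2\Big)^{1/2}.
$$
We sum over $m=2^jk<n$, take expectations and optimize each $S$. The last assertions follow from $2/(1-2^{-1/2})<7$ and $h_k\to0$. ∎

### 2.4. Empirical and expected norms

Lower bounds for empirical norms usually rely on boundedness or on a small-ball condition [13]. For Lipschitz functions neither is needed.

**Lemma 2.3.** *Let $H_n=\sup_g(\|g\|_\rho^2-160\|g\|_n^2)$, where $g$ ranges over the $1$-Lipschitz functions $\mathcal X\to[0,\infty)$. Then $\mathbb EH_n\le64\,h_m^2$ with $m=\lceil n/2\rceil$.*

*Proof.* We first show that a binomial variable $V$ with parameters $n,p$ satisfies
$$
\mathbb P(V<np/20)\le(1-p)^m.\tag{2.4}
$$
This is clear if $p=1$, and also if $n\le20$, when the event forces $V=0$. Otherwise let $l=\lceil3n/4\rceil\le0.8n$. Given $V=b<np/20$, the first $l$ trials all fail with probability
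$$
\prod_{i=0}^{b-1}\frac{n-l-i}{n-i}\ge0.15^{\,b}\ge e^{-np/10}\ge(1-p)^{n/10}.
$$
Hence $\mathbb P(V<np/20)\le(1-p)^{l-n/10}$, and $l-n/10\ge m$.

Fix $r>0$ and $\eta\in(0,1)$, and put $p(x)=\rho(B(x,r))$. The Borel set $T_1=\{p>0\}$ has full measure. As long as $T_k\neq\emptyset$, choose $x_k\in T_k$ with $p(x_k)\ge(1-\eta)\sup_{T_k}p$, and set
$$
A_k=T_k\cap B(x_k,2r),\qquad T_{k+1}=T_k\setminus A_k,\qquad U_k=A_k\cup B(x_k,r).
$$
The balls $B(x_k,r)$ are disjoint, so $\sum_kp(x_k)\le1$. Thus no point stays in all $T_k$, and the $A_k$ partition $T_1$. Each $U_k$ has diameter at most $4r$, each point lies in at most two of them, and $\rho(U_k)\ge(1-\eta)p(x)$ for $x\in A_k$.

If $A_k$ meets $\{g>8r\}$, then $U_k\subset\{g>4r\}$. Therefore, for all $g$,
$$
\rho(g>8r)-40\rho_n(g>4r)\le\sum_k\rho(A_k)\,\mathbf 1\{\rho_n(U_k)<\rho(U_k)/20\}.
$$
Let $Q(r)$ be the supremum of the left-hand side over a fixed countable dense family of functions $g$. By (2.4), $\mathbb EQ(r)\le\int(1-(1-\eta)p)^m\,d\rho$. Letting $\eta\to0$ gives $\mathbb EQ(r)\le\mathbb P(\operatorname{dist}(X,S_m)>r)$. Finally, the layer cake formula gives $H_n\le\int_0^\infty128\,r\,Q(r)\,dr$, and the claim follows. ∎

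Applying the definition of $H_n$ to $g=\|G\|/2$, we get
$$
\|G\|_\rho^2\le160\|G\|_n^2+4H_n\qquad\text{for every 2-Lipschitz }G:\mathcal X\to\mathcal X.\tag{2.5}
$$

## 3. Rates for empirical risk minimization

### 3.1. A general estimate

We compare the two problems through
$$
Z_n=\sup_{N\in\mathcal N}\Big\{F(N)-F(N^*)-321\big(F_n(N)-F_n(N^*)\big)\Big\}\ \ge0 .
$$
This variable controls approximate minimizers and minimal values at once: for all $N\in\mathcal N$,
$$
F(N)-\min F\le321\big(F_n(N)-\min F_n\big)+Z_n,\qquad0\le F_n(N^*)-\min F_n\le Z_n.\tag{3.1}
$$
In particular, no measurable selection of minimizers is needed.

**Theorem 3.1.** *There is a universal constant $C$ such that, for every $\mu$ satisfying (A1), every $n\ge1$ and every $\sigma\ge0$,*
$$
\mathbb EZ_n\le C\Big(\Delta_n(\rho,\sigma)+h_{\lceil n/2\rceil}^2+\mathbb E(\varsigma^2(X)-\sigma^2)_+\Big).
$$
*Moreover, $\mathbb P(\sup_{k\ge n}Z_k>t)\le\mathbb EZ_n/t$ for $t>0$, and $Z_n\to0$ almost surely and in $L^1$.*

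*Proof.* For $G=N-N^*$, let $b=-\mathbb E\langle\xi,G(X)\rangle\ge0$ and $M_n(G)=\frac1n\sum_i\langle\xi_i,G(X_i)\rangle+b$. Then
$$
F(N)-F(N^*)=\|G\|_\rho^2+2b,\qquad F_n(N)-F_n(N^*)=\|G\|_n^2+2b-2M_n(G).
$$
Dropping the terms in $b$ and using (2.5), we obtain
$$
Z_n\le8H_n+\sup_{G\in2\mathcal N}\big\{642\,M_n(G)-\|G\|_\rho^2-\|G\|_n^2\big\}.
$$
By Jensen's inequality, the expectation of the supremum can only increase if the expectations in $M_n(G)$ and $\|G\|_\rho^2$ are replaced by averages over an independent second sample. Exchanging the $i$th pairs of the two samples changes the sign of the $i$th linear term and leaves the quadratic terms unchanged. After random exchanges and a splitting of the supremum, the expectation is at most
$$
2\,\mathbb E\sup_{G\in2\mathcal N}\Big\{\frac{642}n\sum_i\varepsilon_i\langle\xi_i,G(X_i)\rangle-\|G\|_n^2\Big\}=8\,\mathbb E\,\Psi\big(\mathbf X,(\tfrac{321}2\varepsilon_i\xi_i)\big)\le2\cdot321^2\,\mathbb E\,\Psi(\mathbf X,(\varepsilon_i\xi_i)).
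$$
The estimate now follows from (2.3) and Lemma 2.3. Letting $n\to\infty$ and then $\sigma\to\infty$, Proposition 2.2 gives $\mathbb EZ_n\to0$.

The rest is the classical reverse martingale argument [17, Section 2.4]. Let $\mathcal A_n$ consist of the events invariant under permutations of the first $n$ pairs. Then $\mathbb E[F_n(N)\mid\mathcal A_{n+1}]=F_{n+1}(N)$, and so $\mathbb E[Z_n\mid\mathcal A_{n+1}]\ge Z_{n+1}$. Doob's inequality gives the maximal bound, which implies almost sure convergence. ∎

The subsequential weak$^*$ convergence in [4] thus becomes strong convergence of the whole sequence on the support of $\rho$, which is where $F$ determines $N^*$.

**Corollary 3.2.** *Almost surely, $\min F_n\to\min F$, and every sequence $(N_n)$ in $\mathcal N$ with $F_n(N_n)-\min F_n\to0$ converges to $N^*$ in $L^2(\rho)$ and uniformly on compact subsets of $\operatorname{supp}\rho$.*

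*Proof.* The convergence of the values and the convergence in $L^2(\rho)$ follow from (3.1), (2.1) and the law of large numbers for $F_n(N^*)$. For $x\in\operatorname{supp}\rho$ and $r>0$,
$$
\|N_n(x)-N^*(x)\|\le2r+\rho(B(x,r))^{-1/2}\|N_n-N^*\|_\rho .
$$
This gives pointwise convergence, and equicontinuity makes it uniform on compact sets. ∎

### 3.2. The minimal values

We next show that $\Delta_n$ cannot be replaced by anything smaller. Let $\mathcal W(\rho,\sigma)$ be the set of laws with $X\sim\rho$ and $Y=N^*(X)+\xi$, where $N^*\in\mathcal N$, $\mathbb E[\xi\mid X]=0$ and $\varsigma^2(X)\le\sigma^2$.

**Theorem 3.3.** *Let $\dim\mathcal X=\infty$. For every $\rho$ with finite second moment, every $\sigma\ge0$ and every $n\ge1$,*
$$
\sup_{\mu\in\mathcal W(\rho,\sigma)}\mathbb E\big[\min F-\min F_n\big]=\Delta_n(\rho,\sigma).
$$
*The inequality "$\le$" holds in every dimension.*

*Proof.* Let $\mu\in\mathcal W(\rho,\sigma)$ and condition on $\mathbf X$. Put $\theta=(N^*(X_i))_i$ and $\boldsymbol\xi=(\xi_i)_i$, and fix $c\ge0$. If $N\in\mathcal N$ has values $\theta+g$, then $\langle\theta+g,L_c(\theta+g)\rangle\le\ell_{\mathbf X}(c)$. Hence
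$$
\begin{aligned}
n\big(F_n(N^*)-F_n(N)\big)&=2\langle\boldsymbol\xi,g\rangle-\|g\|^2\\
&\le2\langle\boldsymbol\xi-L_c\theta,g\rangle-\langle g,(\mathrm{Id}+L_c)g\rangle-\langle\theta,L_c\theta\rangle+\ell_{\mathbf X}(c)\\
&\le\langle\boldsymbol\xi-L_c\theta,R_c(\boldsymbol\xi-L_c\theta)\rangle-\langle\theta,L_c\theta\rangle+\ell_{\mathbf X}(c).
\end{aligned}
$$
The last line does not depend on $N$. The $\xi_i$ are conditionally independent and centered, and $L_cR_cL_c-L_c=-L_cR_c$ is negative semidefinite. So its conditional expectation is at most $\sigma^2\operatorname{tr}R_c+\ell_{\mathbf X}(c)$. We minimize over $c$ and use $\mathbb EF_n(N^*)=\min F$ to get "$\le$".

Conversely, let $\phi_1,\dots,\phi_m\in\mathcal X$ be orthonormal, and let $Y$ be uniform on $\{\pm\sigma\phi_j\}$ and independent of $X$. Then $N^*=0$ and $\min F-\min F_n=\Psi(\mathbf X,(Y_i))\ge0$. With probability at least $1-n^2/m$ the labels are pairwise orthogonal, and then $\Psi(\mathbf X,(Y_i))=\delta_\sigma(\mathbf X)$ by Lemma 2.1. It remains to let $m\to\infty$. ∎

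**Remark 3.4.** A nearest neighbor term is also necessary. If $Y=0$ and $\|u\|=1$, then $\operatorname{dist}(\cdot,S_n)u$ minimizes $F_n$ and has expected excess risk $h_n^2$. Hence, in infinite dimension and for every $\rho$,
$$
\tfrac12\big(\Delta_n(\rho,\sigma)+h_n^2\big)\le\sup_{\mu\in\mathcal W(\rho,\sigma)}\mathbb EZ_n\le C\big(\Delta_n(\rho,\sigma)+h_{\lceil n/2\rceil}^2\big).
$$

### 3.3. A lower bound for all minimizers

A large gap between the minimal values does not by itself force a large excess risk. We show that it does under two assumptions on $\rho$.

**(A2)** There is a unit vector $u$ such that the law of $X+su$ tends to $\rho$ in total variation as $s\to0$.

**(A3)** There are $\nu\in(0,\frac12)$ and $\Lambda\ge1$ such that $h_k\le\Lambda(n/k)^\nu h_n$ and $\mathbb P(\operatorname{dist}(X,S_n)\ge h_n/\Lambda)\ge1/\Lambda$ for all $1\le k\le n$.

Both hold if $\rho$ has a compactly supported density on $\mathbb R^d$ with $d\ge3$. Indeed, (A2) is the continuity of translations in $L^1$. The balls around the sample points with half the nearest neighbor distance as radius have disjoint interiors, which gives $h_n=O(n^{-1/d})$. By absolute continuity, any $n$ balls of radius $c_0n^{-1/d}$ carry mass at most $\frac12$ if $c_0$ is small. So (A3) holds with $\nu=1/d$. Infinite-dimensional examples follow in Section 4.

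As in [14, 19], the target will be a triangular wave. The next lemma says that a $1$-Lipschitz function close to such a wave has little room to oscillate in any direction. Its constant does not depend on the dimension.

**Lemma 3.5.** *Assume (A2). Fix $\eta\in(0,1)$ and positive sequences $t=t_n\to0$ and $r=r_n=o(t_n)$. Put $f_n(x)=\operatorname{dist}(\langle x,u\rangle,2t\mathbb Z)$ and*
$$
\mathcal G_n=\{g:\mathcal X\to\mathbb R:\ f_n+g\text{ is 1-Lipschitz},\ \|g\|_\rho\le\eta t\},\qquad o_g(x)=\sup_{\|y-x\|\le2r}|g(y)-g(x)|.
$$
*Then $\sup_{g\in\mathcal G_n}\|o_g\|_\rho\le10\,\eta^{1/8}r$ for all large $n$.*

*Proof.* Let $\omega=\sup_{|b|\le t}\sup_E|\mathbb P(X+bu\in E)-\rho(E)|$, so that $\omega\to0$. Put $s=\eta^{-1/4}r$. For large $n$ there is an odd multiple $\bar s=(2J+1)s$ in $[\sqrt\eta\,t/2,\sqrt\eta\,t]$, and $\bar s\ge2r$. Let $E=\{x:\operatorname{dist}(\langle x,u\rangle,t\mathbb Z)>\bar s\}$. Averaging over shifts $b\in[0,t]$ gives $\rho(E^c)\le2\sqrt\eta+\omega$.

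Let $g\in\mathcal G_n$ and $f=f_n+g$. Denote by $\theta(x)=\pm1$ the right derivative of $f_n$ along $u$, and define
$$
\chi_s(x)=1-\theta(x)\frac{f(x+su)-f(x-su)}{2s}\in[0,2].
$$
For $x\in E$, telescoping gives
$$
\frac1{2J+1}\sum_{|j|\le J}\chi_s(x+2jsu)=-\theta(x)\frac{g(x+\bar su)-g(x-\bar su)}{2\bar s}\le\sum_\pm\min\Big\{2,\frac{|g(x\pm\bar su)|}{2\bar s}\Big\}.
$$
Each of these shifts changes the mean of a $[0,2]$-valued function by at most $2\omega$. Therefore
$$
\mathbb E\chi_s(X)\le2\omega+2\rho(E^c)+\|g\|_\rho/\bar s+4\omega\le6\sqrt\eta+8\omega .
$$

Now let $x\in E$, $w=\theta(x)u$ and $\|y-x\|\le2r$. We have $f(x)\ge f(x+sw)-s$ and
$$
f(y)\le f(x-sw)+\|y-x+sw\|\le f(x-sw)+s+\langle y-x,w\rangle+2r^2/s .
$$
Since $f_n(y)-f_n(x)=\langle y-x,w\rangle$, it follows that $g(y)-g(x)\le2s\chi_s(x)+2r^2/s$. The same argument for $-f$ and $-w$ gives this bound for $g(x)-g(y)$. As $o_g\le4r$ everywhere,
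$$
\mathbb E\,o_g(X)\le4r\rho(E^c)+2s\,\mathbb E\chi_s(X)+2r^2/s\le\big(22\,\eta^{1/4}+o(1)\big)r,
$$
uniformly in $g$. We conclude with $\|o_g\|_\rho^2\le4r\,\mathbb E\,o_g(X)$. ∎

**Theorem 3.6.** *Assume (A2) and (A3), and let $\sigma>0$. There are $c_0,C_0>0$ such that the following holds for all large $n$.*

*(i) Every $\mu$ with input law $\rho$ and $\varsigma^2(X)\le\sigma^2$ satisfies $\mathbb EZ_n\le C_0h_n$.*

*(ii) For some $\mu\in\mathcal W(\rho,\sigma)$, with probability at least $c_0$, every minimizer $\widehat N$ of $F_n$ satisfies $F(\widehat N)-\min F\ge c_0h_n$.*

*Proof.* Write $h=h_n$. By (A2) we have $h_1>0$, so (A3) gives $n^{-1/2}=o(h)$. Part (i) follows from Theorem 3.1, Proposition 2.2 with $k=1$, and (A3).

For (ii), let $t^2=\sigma h/(4\Lambda^2)$, $N^*=f_nu$ and $Y=N^*(X)+\sigma\varepsilon u$. Put $P_n[\varepsilon g]=\frac1n\sum_i\varepsilon_ig(X_i)$ and $W=\sup_{g\in\mathcal G_n}P_n[\varepsilon g]\ge0$. We claim that $\eta$ can be chosen so that
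$$
\mathbb EW\le h/(8\Lambda^2)\qquad\text{for all large }n.\tag{3.2}
$$
Fix $M_1,M_2\ge1$, and let $k=\lceil n/M_1\rceil$ and $r=M_2h$. Choose a deterministic set of at most $k$ points whose Borel nearest point map $\Pi$ satisfies $\mathbb E\|X-\Pi X\|^2\le h_k^2$. We split $g=g\circ\Pi+(g-g\circ\Pi)$.

The law $\rho'$ of $\Pi X$ has $q_l(\rho')\le2h_l$ for $l<k$ and $q_l(\rho')=0$ for $l\ge k$. The function $\varphi=(g-g(0))/2$ is $1$-Lipschitz and $|\varphi(x)|\le\|x\|$. Hence
$$
2\sqrt n\,P_n[\varepsilon\,\varphi\circ\Pi]\le\Psi\big((\Pi X_i),(\sqrt n\,\varepsilon_iu)\big)+\frac1n\sum_i\|\Pi X_i\|^2 .
$$
Also, $|g(0)|\le\|g\|_\rho+2(\mathbb E\|X\|^2)^{1/2}$ is bounded. By (2.3) and Proposition 2.2 for $\rho'$, with noise level $\sqrt n$,
$$
\mathbb E\sup_{\mathcal G_n}P_n[\varepsilon\,g\circ\Pi]\le O(n^{-1/2})+4\sum_{2^j<k}(2^j/n)^{1/2}h_{2^j}\le o(h)+C_1M_1^{\nu-1/2}h,
$$
where $C_1$ depends only on $\nu$ and $\Lambda$.

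The second part is at most $\frac1n\sum_i|g(X_i)-g(\Pi X_i)|$. The indices with $\|X_i-\Pi X_i\|>r$ contribute at most $\frac2{nr}\sum_i\|X_i-\Pi X_i\|^2$, whose mean is at most $2\Lambda^2M_1^{2\nu}h/M_2$. The other sample points lie in the cells $V_z=\{x:\Pi x=z,\ \|x-z\|\le r\}$, on which $|g-g(z)|\le2\inf_{V_z}o_g$. By the Cauchy–Schwarz inequality, they almost surely contribute at most
$$
2\Big(\sum_{z:\ \rho(V_z)>0}\frac{\rho_n(V_z)^2}{\rho(V_z)}\Big)^{1/2}\|o_g\|_\rho .
$$
The sum has mean at most $1+k/n\le2$. With Lemma 3.5 we arrive at
$$
\mathbb EW\le\big(C_1M_1^{\nu-1/2}+2\Lambda^2M_1^{2\nu}/M_2+30M_2\,\eta^{1/8}+o(1)\big)h .
$$
Choosing $M_1$, then $M_2$, then $\eta$ proves (3.2).

Now let $b_i=\min\{h,\min_{j\ne i}\|X_i-X_j\|\}$. The values $\varepsilon_ib_iu/2$ are admissible, so
$$
F_n(N^*)-\min F_n\ge U:=\frac\sigma n\sum_ib_i-2\sigma|P_n[\varepsilon f_n]|-(t+h)^2 .
$$
We have $U\le\sigma h$. By (A3), for large $n$,
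$$
\mathbb EU\ge\frac{\sigma h}{\Lambda^2}-\frac{2\sigma t}{\sqrt n}-(t+h)^2\ge\frac{\sigma h}{2\Lambda^2}.
$$
Together with (3.2), this gives $\mathbb P(U>2\sigma W)\ge1/(4\Lambda^2)$.

If a minimizer satisfies $\|\widehat N-N^*\|_\rho\le\eta t$, then $\langle\widehat N,u\rangle-f_n\in\mathcal G_n$, and so $F_n(N^*)-\min F_n\le2\sigma W$. On the event $U>2\sigma W$, every minimizer therefore has excess risk larger than $\eta^2t^2=\eta^2\sigma h/(4\Lambda^2)$. ∎

## 4. Gaussian inputs

In this section $\alpha>1$, $(\phi_j)_{j\ge1}$ is an orthonormal sequence in $\mathcal X$, and $\lambda_j=j^{-\alpha}$. The input law $\rho$ is that of $\sum_j\sqrt{\lambda_j}\,g_j\phi_j$, with independent standard normal $g_j$. We write $x^{(j)}=\langle x,\phi_j\rangle$ and
$$
B_\alpha=\int_0^1v^{-1/(2\alpha)}(1-v)^{1/\alpha-1}\,dv,\qquad d_n=\Big(\frac{B_\alpha^\alpha}{\alpha-1}\Big)^{1/2}(2\log n)^{-(\alpha-1)/2}.
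$$
We assume that $n$ is large, and put $K=\log n$ and $s=K^{-1/2+1/(4\alpha)}$. A sequence is *negligible* if it is $O(K^{-p})$ for every $p$.

### 4.1. A family of couplings

We will construct nearly optimal primal and dual solutions from a coupling of $\rho$ with itself. Fix $a\in[-1,1]$. For $\beta,\tau>0$, define $\kappa_j\in(0,1)$ and $a_j$ by
$$
\frac{\kappa_j}{(1-\kappa_j^2)(1-a_j^2)}=2\beta\lambda_j,\qquad a_j=\frac a{1+\tau(1-\kappa_j)}.\tag{4.1}
$$
As a function of $\kappa_j$, the left-hand side of the first equation is an increasing bijection from $(0,1)$ to $(0,\infty)$. So $\kappa_j$ is well defined, increasing in $\beta$, decreasing in $j$, and at most $2\beta\lambda_j$. Put
$$
Ax=\sum_ja_jx^{(j)}\phi_j,\qquad|x|_A^2=\sum_j(1-a_j^2)(x^{(j)})^2,
$$
$$
I=-\frac12\sum_j\log(1-\kappa_j^2),\qquad D=2\sum_j\lambda_j(1-a_j^2)(1-\kappa_j)=\frac1\beta\sum_j\frac{\kappa_j}{1+\kappa_j}.
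$$
Both $I$ and $D$ are continuous in $(\beta,\tau)$, and $\beta\mapsto I$ is an increasing bijection of $(0,\infty)$.

**Lemma 4.1.** *As $\tau\to\infty$ and $I\to\infty$, we have $I\sim\frac12B_\alpha(2\beta)^{1/\alpha}$ and $\beta D\sim I/(\alpha-1)$.*

*Proof.* Let $\kappa(t)$ be the inverse of $t(\kappa)=((1-\kappa^2)/\kappa)^{1/\alpha}$. For $t>0$ and $j=\lceil t(2\beta)^{1/\alpha}\rceil$, (4.1) gives $\kappa_j\le\kappa(t)<1$. In particular, $I\to\infty$ forces $\beta\to\infty$. For fixed $t$ it follows that $a_j\to0$, and then that $\kappa_j\to\kappa(t)$. By dominated convergence and the layer cake formula,
$$
\frac I{(2\beta)^{1/\alpha}}\to\int_0^1\frac{t(\kappa)\,\kappa}{1-\kappa^2}\,d\kappa=\frac{B_\alpha}2,\qquad\frac{\beta D}{(2\beta)^{1/\alpha}}\to\int_0^1\frac{t(\kappa)}{(1+\kappa)^2}\,d\kappa .
$$
The first integral is $\alpha-1$ times the second. Indeed, $t(\kappa)\kappa/(1+\kappa)$ vanishes at $0$ and $1$, and its derivative is
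$$
\frac{t(\kappa)}\alpha\Big(\frac{\alpha-1}{(1+\kappa)^2}-\frac\kappa{1-\kappa^2}\Big).\qquad∎
$$

From now on $\tau=\tau_n\to\infty$, and we define $\beta$ and $r>0$ by
$$
I=(1-3s)K,\qquad r^2=(1-5\alpha s)D.\tag{4.2}
$$
Lemma 4.1 gives $r^2\sim D\sim d_n^2$ and $\beta D\sim K/(\alpha-1)$.

Let $\pi$ be the law of a Gaussian pair $(X,X')$ with marginals $\rho$, in which the pairs $(X^{(j)},X'^{(j)})$ are independent and have correlation $\kappa_j$. Then $\mathbb E_\pi|X-X'|_A^2=D$. This is an entropic optimal transport plan (compare [8]). Its density with respect to $\rho\otimes\rho$ is
$$
w(x,x')=\exp\big(I+\psi(x)+\psi(x')-\beta|x-x'|_A^2\big),\qquad\psi(x)=\sum_j\frac{\kappa_j\,(x^{(j)})^2}{2\lambda_j(1+\kappa_j)}.\tag{4.3}
$$
For finitely many coordinates, this follows from the bivariate normal density and (4.1). The partial products form a martingale with second moments at most $e^{2I}$, so the formula passes to the limit.

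As in the soft covering argument of information theory [7], we truncate the density. Put
$$
\tilde w=w\,\mathbf 1\{w\le e^{(1+2s)I}\}\le ne^{-sK},\qquad W_{il}=\frac{\tilde w(X_i,X_l)}{n-1}\quad(i\ne l),\qquad W_{ii}=0 .
$$
We write $V_i=(X_i,\varepsilon_i)$. Under $\pi$ we also write $V=(X,\varepsilon)$ and $V'=(X',\varepsilon')$, with two further independent signs.

**Lemma 4.2.** *(i) The probability $\pi(\tilde w\ne w)$ is negligible.*

*(ii) Let $f$ be Borel and Hilbert-valued, with $\|f(V,V')\|\le C_1(1+\|X\|+\|X'\|)$ and $C_1$ independent of $n$. Put $\bar f(V)=\mathbb E_\pi[f(V,V')\mid V]$. Then $\mathbb E\|\sum_lW_{il}f(V_i,V_l)-\bar f(V_i)\|^2$ is negligible.*

*(iii) There is a random set $J\subset\{1,\dots,n\}$ such that $1-\mathbb E|J|/n$ is negligible and $|X_i-X_l|_A\ge r$ for all distinct $i,l\in J$.*

*Proof.* (i) Under $\pi$, the normalized sums and differences $g_j'$, $g_j''$ of $X^{(j)}$ and $X'^{(j)}$ are independent standard normal variables. Substituting them in (4.3) gives $\log w-I=\frac12\sum_j\kappa_j(g_j'^2-g_j''^2)$. Hence
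$$
\mathbb E_\pi e^{s(\log w-I)}=\prod_j(1-s^2\kappa_j^2)^{-1/2}\le e^{s^2I}.
$$
By Markov's inequality, $\pi(\tilde w\ne w)\le e^{-s^2I}$. This is negligible because $s^2K=K^{1/(2\alpha)}$.

(ii) Given $V_i$, the summands with $l\ne i$ are independent and identically distributed. Splitting into variance and squared bias, we get the bound
$$
2e^{-sK}\,\mathbb E_\pi\|f\|^2+\big(\mathbb E_\pi\|f\|^4\big)^{1/2}\pi(\tilde w\ne w)^{1/2}.
$$

(iii) Call $x$ typical if $\psi(x)\ge(1-s)\beta D/2$. We have $\psi(X)=\sum_jb_jg_j^2$ with $0\le b_j\le\frac14$ and $\sum_jb_j=\beta D/2$. Thus
$$
\mathbb Ee^{-2s\psi(X)}=\prod_j(1+4sb_j)^{-1/2}\le e^{-s\beta D+s^2\beta D/2},
$$
and $X$ fails to be typical with probability at most $e^{-s^2\beta D/2}$.

If $x,x'$ are typical and $|x-x'|_A<r$, then (4.2) and (4.3) give
$$
\log w(x,x')\ge(1-3s)K+(5\alpha-1)s\beta D\ge(1+s)K .
$$
Since $w$ has integral $1$, such pairs have $\rho\otimes\rho$-measure at most $e^{-sK}/n$. Let $J$ consist of those $i$ for which $X_i$ is typical and no typical $X_l$ with $l\ne i$ satisfies $|X_i-X_l|_A<r$. Then $\mathbb P(i\notin J)\le e^{-s^2\beta D/2}+e^{-sK}$. ∎

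### 4.2. Exact asymptotics

We first evaluate the quantity in Theorem 3.3.

**Theorem 4.3.** *For every $\sigma>0$, $\Delta_n(\rho,\sigma)\sim\sqrt2\,\sigma d_n$. Moreover, $h_n\asymp d_n$, and $\rho$ satisfies (A2) and (A3). Thus the worst-case excess risk in Theorem 3.6 has order $(\log n)^{-(\alpha-1)/2}$.*

*Proof.* Take $a=0$, so that $\tau$ plays no role and $|X_i-X_l|_A=\|X_i-X_l\|$.

By Lemma 4.2(iii), the assignment $X_i\mapsto re_i/\sqrt2$, $i\in J$, is $1$-Lipschitz. Extend it by Kirszbraun's theorem, and project onto the convex hull of $0$ and the vectors $re_i/\sqrt2$. This gives an admissible matrix with nonnegative entries and rows of norm at most $r/\sqrt2$. By (2.2),
$$
\delta_\sigma(\mathbf X)\ge\sqrt2\,\sigma r|J|/n-r^2/2,
$$
which proves the lower bound.

Conversely, let $y$ be admissible. Then
$$
2\operatorname{tr}(L_Wy)=\sum_{i,l}W_{il}\langle e_i-e_l,y_i-y_l\rangle\le\sqrt2\sum_{i,l}W_{il}\|X_i-X_l\|.
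$$
Completing the square in the remaining term $2\sigma\operatorname{tr}((\mathrm{Id}-L_W)y)-\|y\|_{\mathrm F}^2$, we obtain
$$
n\,\delta_\sigma(\mathbf X)\le\sqrt2\,\sigma\sum_{i,l}W_{il}\|X_i-X_l\|+\sigma^2\|\mathrm{Id}-L_W\|_{\mathrm F}^2 .
$$
The first term has mean at most $\sqrt2\,\sigma n\sqrt D$. Furthermore,
$$
\frac1n\mathbb E\|\mathrm{Id}-L_W\|_{\mathrm F}^2=\mathbb E\Big(1-\sum_lW_{1l}\Big)^2+\mathbb E\sum_lW_{1l}^2
$$
is negligible, by Lemma 4.2(ii) with $f=1$ and the bound on $\tilde w$. This proves the upper bound.

On the event $\sum_lW_{1l}\ge\frac12$ we have $\min_{l\ne1}\|X_1-X_l\|^2\le2\sum_lW_{1l}\|X_1-X_l\|^2$. The complement has negligible probability, and there we use the bound $\|X_1-X_2\|^2$ and the Cauchy–Schwarz inequality. Hence $h_{n-1}^2\le(2+o(1))D$.

For the reverse estimate, let $m=\lceil\log2n\rceil$. The first $m$ coordinates of $X$ have variances at least $\lambda_m$. Multiplying the supremum of their density by the volume of a ball in $\mathbb R^m$ gives $\rho(B(x,b))\le(eb^2/(m\lambda_m))^{m/2}$ for all $x$. For $b^2=e^{-3}m\lambda_m\asymp d_n^2$ this is at most $1/(2n)$, and so $\mathbb P(\operatorname{dist}(X,S_n)>b)\ge\frac12$. Thus $h_n\asymp d_n$, and (A3) holds. Assumption (A2) holds with $u=\phi_1$. ∎

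The target in Theorem 3.6(ii) depends on $n$. We now consider one fixed law. Let $u$ be a unit vector orthogonal to all $\phi_j$, let $0<|a|\le1$ and $\sigma>0$, and put
$$
Y=aX+\sigma\varepsilon u.\tag{4.4}
$$
Here $N^*=a\,\mathrm{Id}$, so the best firmly nonexpansive operator is the linear shrinkage $\frac{1+a}2\mathrm{Id}$. For $t>0$, let $v(t)\in(0,1)$ be the unique solution of $(1-v)(1-a^2v^2)=t^\alpha v$, and define
$$
\mathcal E_n=a^2\Big(\frac{(\alpha-1)\,\sigma d_n}{4\log n}\Big)^{1-1/\alpha}\int_0^\infty\frac{(1-v(t))^2}{t^\alpha}\,dt\ \asymp\ (\log n)^{-(\alpha^2-1)/(2\alpha)} .
$$

**Theorem 4.4.** *In the model (4.4) there are random variables $\eta_n\ge0$ with $\mathbb E\eta_n\to0$ such that, almost surely, every minimizer $\widehat N$ of $F_n$ satisfies*
$$
\big|F(\widehat N)-\min F-\mathcal E_n\big|\le\eta_n\,\mathcal E_n .
$$

*Proof.* We show that all minimizers are close to the linear operator $A$ of Section 4.1, for a suitable $\tau$.

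*Step 1: choice of $\tau$.* For $\tau\in[\sigma/(2d_n),2\sigma/d_n]$, the number $r$ in (4.2) depends continuously on $\tau$, and $r\sim d_n$ uniformly. By the intermediate value theorem we can choose $\tau$ such that
$$
(1+2\tau)r=2\sigma.\tag{4.5}
$$
Then $\tau\sim\sigma/d_n$. In particular, negligible sequences remain negligible when multiplied by powers of $\tau$.

*Step 2: a feasible operator.* Put $y_i^\circ=AX_i+\frac r2\varepsilon_iu$. By Lemma 4.2(iii), the assignment $X_i\mapsto\frac r2\varepsilon_i$, $i\in J$, is $1$-Lipschitz for the seminorm $|\cdot|_A$. McShane's extension formula and truncation extend it to a function $b:\mathcal X\to[-\frac r2,\frac r2]$ with the same property. Since $Ax\perp u$ and $\|Ax\|^2+|x|_A^2\le\|x\|^2$, the operator $N^\circ=A+bu$ is nonexpansive. With $\mathbf Y=(Y_i)_i$,
$$
nF_n(N^\circ)\le\|y^\circ-\mathbf Y\|^2+(n-|J|)(\sigma+r/2)^2.\tag{4.6}
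$$

*Step 3: a dual certificate.* Let $c_{il}=2\tau W_{il}\mathbf 1\{\varepsilon_i\ne\varepsilon_l\}$ and $\zeta=y^\circ-\mathbf Y+L_cy^\circ$. For admissible $y$, expanding around $y^\circ$ gives
$$
\begin{aligned}
\|y-\mathbf Y\|^2&\ge\|y-\mathbf Y\|^2+\langle y,L_cy\rangle-\ell_{\mathbf X}(c)\\
&\ge\|y^\circ-\mathbf Y\|^2+\langle y^\circ,L_cy^\circ\rangle-\ell_{\mathbf X}(c)+2\langle\zeta,y-y^\circ\rangle+\|y-y^\circ\|^2\\
&\ge\|y^\circ-\mathbf Y\|^2-\sum_{i<l}c_{il}\big(|X_i-X_l|_A^2-r^2\big)-\|\zeta\|^2 .
\end{aligned}\tag{4.7}
$$
The mean of the last sum, divided by $n$, is at most
$$
\frac\tau2\big(D-r^2+r^2\pi(\tilde w\ne w)\big)=O(s\,d_n).
$$
To bound $\zeta$, write $(L_cy^\circ)_i=\tau\sum_lW_{il}f(V_i,V_l)$, where
$$
f(V,V')=2\cdot\mathbf 1\{\varepsilon\ne\varepsilon'\}\big(A(X-X')+r\varepsilon u\big),\qquad\bar f(V)=\sum_ja_j(1-\kappa_j)X^{(j)}\phi_j+r\varepsilon u .
$$
By (4.1) and (4.5), $y_i^\circ-Y_i+\tau\bar f(V_i)=0$. Hence $\mathbb E\|\zeta\|^2/n$ is negligible by Lemma 4.2(ii). Combining (4.6) and (4.7), the variable $\Gamma_n=F_n(N^\circ)-\min F_n\ge0$ satisfies $\mathbb E\Gamma_n=O(s\,d_n)$.

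*Step 4: location of the minimizers.* By the empirical version of (2.1), every minimizer satisfies $\|\widehat N-N^\circ\|_n^2\le\Gamma_n$. Since $|b|\le r/2$, (2.5) yields
$$
\|\widehat N-A\|_\rho^2\le\Xi_n:=160\,(2\Gamma_n+r^2/2)+4H_n .
$$
By Lemma 2.3 and Theorem 4.3, $\mathbb E\Xi_n=O(s\,d_n+d_n^2)$. On the other hand, $\mathcal E_n\asymp d_nK^{-(\alpha-1)/(2\alpha)}$, and both $s$ and $d_n$ are $o(K^{-(\alpha-1)/(2\alpha)})$. Therefore $\mathbb E\Xi_n=o(\mathcal E_n)$.

*Step 5: the risk of $A$.* Put $v_j=a_j/a\in(0,1)$ and $\gamma=\tau/(4\beta)\sim(\alpha-1)\sigma d_n/(4K)$. Equation (4.1) can be written as
$$
\lambda_j(1-v_j)(1-a^2v_j^2)=\gamma\,v_j\,\frac{2\kappa_j}{1+\kappa_j}.\tag{4.8}
$$
Fix $t>0$ and let $j=\lceil t\gamma^{-1/\alpha}\rceil$. Then $j=o(\beta^{1/\alpha})$. Since $\kappa_j$ decreases in $j$, the proof of Lemma 4.1 shows that $\kappa_j\to1$. Also $\lambda_j/\gamma\to t^{-\alpha}$, so (4.8) gives $v_j\to v(t)$. As $1-v_j\le1-a^2v_j^2$, it also gives $\gamma^{-1}\lambda_j(1-v_j)^2\le\min\{1,t^{-\alpha}\}$. By dominated convergence,
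$$
\|A-a\,\mathrm{Id}\|_\rho^2=a^2\sum_j\lambda_j(1-v_j)^2\sim a^2\gamma^{1-1/\alpha}\int_0^\infty\frac{(1-v(t))^2}{t^\alpha}\,dt\sim\mathcal E_n .
$$
Finally, $F(\widehat N)-\min F=\|\widehat N-a\,\mathrm{Id}\|_\rho^2$. The claim follows from Step 4 and the triangle inequality. ∎

The proof also identifies the source of the error. To make room for fitting the noise in the single direction $u$, the minimizers suppress all coordinates of the signal beyond an index of order $\gamma^{-1/\alpha}\asymp(\log n)^{(\alpha+1)/(2\alpha)}$.

## 5. Conclusions

The convergence theorem of [4] has a quantitative form under the same assumptions, and its leading term $\Delta_n$ is, in infinite dimension, the exact worst-case gap between the minimal values under centered noise. For Gaussian inputs, empirical risk minimization is slower than the minimax rate, even for a fixed linear target.

Three questions remain open. Our lower bound for the excess risk of all minimizers uses (A2) and (A3); for arbitrary input laws we prove sharpness for the minimal values and, up to the index of the nearest neighbor term, for $Z_n$. We do not know the exact constant of the worst-case excess risk for Gaussian inputs. Finally, it would be interesting to extend Theorem 4.4 to nonlinear targets and to noise that is not orthogonal to the signal.
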